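# The Exact Trade-off between Sparse Updates and Client Drift for Symmetric Penalties in Stateless Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedElasticNet penalizes the local updates in federated learning, with the aim of making them sparse and controlling client drift at the same time. We determine how far the choice of penalty can improve its basic, stateless form, under full participation and exact local minimization. We allow every fixed even penalty, convex or not. If updates always have at most $s$ of their $d$ entries nonzero, the optimal worst-case floor on the squared gradient norm is $(d/s-1)\zeta^2$, where $\zeta$ measures heterogeneity. If sparsity is required only on average, over gradients with IID symmetric unimodal entries, we find the entire trade-off curve. The lower bound holds in every dimension and needs only two perfectly conditioned quadratic clients. An explicit convex penalty approaches it as $d\to\infty$. With a fraction $q$ of zeros, this penalty reduces the heterogeneity-independent part of the elastic net's floor by a factor of at least $3/q$. Finally, we show that in high dimension, for uniformly random gradient directions and arbitrary client weights, no odd deterministic stateless rule improves the normalized floor by more than a constant factor.

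## 1 Introduction

In federated learning (FL), a server trains a model by aggregating updates that clients compute from their own data (McMahan et al., 2017). These updates are expensive to transmit. When the clients' data differ, their average may also vanish at a model that is not optimal, which is a form of *client drift*.

Kim et al. (2022) proposed to treat both problems with one penalty. In FedElasticNet, a client minimizes its loss plus $\lambda_1\|x\|_1+\frac{\lambda_2}{2}\|x\|_2^2$, where $x$ is its update. The first term is meant to create zeros and the second to limit drift. The authors also combine the penalty with SCAFFOLD and FedDyn, and their bound for the FedDyn variant contains a residual proportional to $\lambda_1^2d$. They do not relate the error to the sparsity obtained.

We ask what the *best* penalty achieves in the basic method, their Algorithm 1. This method keeps no state on the clients, so any effect on drift comes from the penalty. The answer does not follow from bounds on compression error. A penalty may couple the coordinates, the choice of support carries information, and the errors of different clients may cancel.

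**Contributions.** We consider guarantees of the form $\liminf_t\|\nabla\mathcal R(\theta^t)\|^2\le a+b\zeta^2$, where $\mathcal R$ is the global risk. For gradients of size $G$, we put $v=(a/G^2+b)/(1+b)$.

- For even penalties whose updates are always $s$-sparse, the infimum of the possible $b$ is $d/s-1$.
- For gradients with IID symmetric unimodal entries, an expected fraction $q$ of zeros forces $v\ge V(q)$. Here $V(q)$ is the share of an entry's variance that lies below the $q$-quantile of its magnitude. In high dimension, every $v>V(q)$ with $b>0$ is achieved by a convex penalty.
- The elastic net stays a factor of at least $3/q$ away from this curve in $a$. So does every penalty that applies one scalar function to each coordinate.
- For uniformly random gradient directions, the curve is optimal up to a factor $e^3$ among all odd deterministic stateless rules as $d\to\infty$. This result assumes neither continuity nor finite precision, but it uses arbitrary client weights.

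| Stateless rule | Sparsity requirement | Necessary condition | Sharpness |
|---|---|---|---|
| Elastic net | zero fraction $q$ | $a\ge \frac3qV(q)G^2$ | not claimed |
| Any even penalty | always $s$-sparse | $b\ge d/s-1$ | exact infimum |
| Any even penalty | zero fraction $q$ | $v\ge V(q)$ | exact as $d\to\infty$ |
| Any odd deterministic rule | $qd$ zeros on a fixed share of the sphere, $d\to\infty$ | $v\ge e^{-3}V(q)$, Gaussian $V$ | within $e^3$ |

*Table 1: Limits on the error floor. Section 3 gives the precise statements.*

## 2 Related Work

FedProx (Li et al., 2020) uses a quadratic penalty. Its fixed points need not minimize the global risk (Pathak & Wainwright, 2020), and Wang (2026) gives recent bounds on this bias. That bias comes from differences in curvature between clients. All clients in our lower bounds have the same Hessian, and FedProx solves these instances exactly.

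Particular compressors are known to fail without memory. Karimireddy et al. (2019) give examples for sign compression, Beznosikov et al. (2023) give one for Top-1, and Koloskova et al. (2023) determine the bias of clipping. Boudou et al. (2026) show that every non-affine aggregator can destroy monotonicity, without relating sparsity to the final error. On the positive side, the analysis of biased gradients (Ajalloeian & Stich, 2020) gives the floor $(d/s-1)\zeta^2$ for Top-$s$ gradient steps. Our convergence proof uses the same descent argument. We know of no earlier lower bound on the floor that holds for all penalties at a given sparsity.

Sahu et al. (2021) show that Top-$s$ and hard thresholding minimize compression error under a per-step and a total budget, respectively. This is the closest optimality result. It concerns a quantity that appears in an upper bound, whereas we bound the error of the algorithm itself. Albasyoni et al. (2020) study the error of compressing one vector into a given number of bits. Fletcher et al. (2006) and Akçakaya & Tarokh (2008) bound sparse approximation error by counting supports. Theorem 3.6 uses their counting idea without their linear decoder.

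Client memory and unbiased randomization can remove the floor (Richtárik et al., 2021; Wangni et al., 2018). Our lower bounds do not cover such methods. They measure what is lost by relying on a penalty alone.

Argyriou et al. (2012) introduced the $k$-support norm as a tighter relaxation of sparsity than the elastic net. Our convex penalty is built from its dual norm.

## 3 Main Results: Sparsity versus Drift

There are $m$ clients with weights $p_k>0$ summing to one, and $\mathcal R=\sum_kp_kL_k$. Each $L_k:\mathbb R^d\to\mathbb R$ has a $\beta$-Lipschitz gradient, $\mathcal R$ is bounded below, and
$$\sum_kp_k\|\nabla L_k(\theta)-\nabla\mathcal R(\theta)\|^2\le\zeta^2\qquad\text{for all }\theta .$$
The constant $\beta>0$ is fixed throughout. Unmarked norms are Euclidean, and $\|x\|_0$ counts nonzero entries.

A *penalty* is a lower semicontinuous function $\psi:\mathbb R^d\to[0,\infty]$ with $\psi(0)=0$ and $\psi(-x)=\psi(x)$. It defines the method
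$$\Delta_k^t\in\arg\min_x\ L_k(\theta^{t-1}+x)+\psi(x),\qquad \theta^t=\theta^{t-1}+\sum_kp_k\Delta_k^t. \tag{1}$$
With the elastic net as $\psi$, this is Algorithm 1 of Kim et al. (2022) under full participation.

**Error floor.** For $a,b\ge0$, a method has *floor* $(a,b)$ if every run on every problem as above satisfies
$$\liminf_{t\to\infty}\|\nabla\mathcal R(\theta^t)\|^2\le a+b\zeta^2 .$$

**Hard instances.** The lower bounds start at $\theta^0=0$ and use only the quadratics
$$L_g(\theta)=\langle g,\theta\rangle+\tfrac\beta2\|\theta\|^2 .$$
Let $\Delta(g)$ be the update of the client $L_g$ at $\theta=0$. It is unique for almost every $g$ (Appendix A.1).

We call $(g_1,g_2)$ a *stalled pair* if both updates are unique and $\Delta(g_1)=-\Delta(g_2)$. With these two clients and equal weights, the server never moves. We then have, for all $t$,
$$\nabla\mathcal R(\theta^t)=\bar g:=\frac{g_1+g_2}{2},\qquad \zeta=\frac{\|g_1-g_2\|}{2}. \tag{2}$$
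Server step sizes and server momentum do not change this.

Kim et al. also erase entries of magnitude at most $\epsilon$. On $L_g$, the result is an update for the elastic net plus $\frac12(\beta+\lambda_2)\epsilon^2\|x\|_0$. The lower bounds therefore cover this step too.

### 3.1 A Budget on Every Update

**Theorem 3.1.** *Let $1\le s<d$.*

*(i) Let $G>0$, and let $\psi$ be a penalty with $\|\Delta(g)\|_0\le s$ for almost every $g$ with $\|g\|\le G$. For every $\eta\in(0,1)$ there is a stalled pair with $\|g_1\|,\|g_2\|\le G$ and*
$$\|\bar g\|^2\ge(1-\eta)\Big(1-\frac sd\Big)G^2,\qquad \zeta^2\le\frac sdG^2 .$$
*If the budget holds for every $G$, then every floor $(a,b)$ of $\psi$ has $b\ge d/s-1$.*

*(ii) For every $b>d/s-1$, some penalty whose updates are always $s$-sparse has floor $(0,b)$.*

The number $d/s-1$ is also the relative variance of unbiased random $s$-sparsification. A fixed penalty incurs this amount as a bias, which neither more rounds nor duplicated clients reduce.

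### 3.2 A Budget on Average

The elastic net does not promise that every update is sparse, so we next measure sparsity under a distribution of gradients. Call a law on $\mathbb R^d$ *admissible* if it has a finite second moment and a density that, in each coordinate separately, is even and nonincreasing on $[0,\infty)$. Centered Gaussian and Laplace products with arbitrary scales are admissible, as are their mixtures with finite second moment.

**Theorem 3.2.** *For every penalty and every admissible law $\nu$, there are random vectors $g_1,g_2$, each with law $\nu$, that almost surely form a stalled pair and satisfy*
$$\mathbb E\|\bar g\|^2+z^2\,\mathbb E\|\Delta(g_1)\|_0\ \ge\ \sum_{i=1}^d\mathbb E\min\{g_1(i)^2,z^2\}\qquad\text{for all }z\ge0. \tag{3}$$

The right side is the ideal keep-or-kill risk of Donoho & Johnstone (1994). The two gradients are dependent, but each has the prescribed law. Thus sparsity and error are measured on the same instances.

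Now let $g=(G/\sqrt d)(Z_1,\dots,Z_d)$, where $G>0$ and the $Z_i$ are IID copies of an admissible scalar $Z$ with $\mathbb EZ^2=1$. The *zero fraction* of a penalty is $1-\mathbb E\|\Delta(g)\|_0/d$. Let $z_t$ be the $t$-quantile of $|Z|$, and define
$$V(q)=\int_0^qz_t^2\,dt,\qquad v=\frac{a/G^2+b}{1+b}.$$

**Theorem 3.3 (exact trade-off).** *Fix $Z$ and $G$ as above.*

*(i) In every dimension, a penalty with zero fraction $q$ and floor $(a,b)$ satisfies $v\ge V(q)$.*

*(ii) Let $q\in(0,1)$, $a\ge0$ and $b>0$ satisfy $v>V(q)$. For all sufficiently large $d$, some convex penalty has floor $(a,b)$ and zero fraction at least $q$.*

The sparsity in (ii) is not special to quadratics. The proof gives a set of gradients, of probability tending to one, on which every $\beta$-smooth loss produces at least $qd$ zeros.

Convexity therefore costs nothing in the limit. Treating the coordinates separately does have a cost.

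**Proposition 3.4.** *Suppose a penalty $\psi(x)=\sum_i\varphi(x_i)$ has zero fraction $q\in(0,1)$ and floor $(a,b)$. Then, whatever the value of $b$,*
$$a\ \ge\ z_q^2G^2\ \ge\ \frac3q\,V(q)G^2 .$$

By comparison, Theorem 3.3(ii) gives $a=V(q)G^2$ with any $b>0$. It also gives $a=0$ with any $b>V(q)/(1-V(q))$.

### 3.3 Penalties That Approach the Limits

Let $\|y\|_{[s]}$ be the Euclidean norm of the $s$ entries of $y$ that are largest in magnitude. Write $f^*(y)=\sup_x\{\langle x,y\rangle-f(x)\}$. For $\lambda>0$ and $a_0,b_0\ge0$, define
$$\psi_{\rm hard}(x)=\begin{cases}\frac\lambda2\|x\|^2,&\|x\|_0\le s,\\ \infty,&\text{otherwise,}\end{cases}$$
$$\psi_{\rm cvx}=H^*,\qquad H(y)=\frac1{2\lambda}\max\Big\{\|y\|_{[s]}^2,\ \frac{\|y\|^2-a_0}{1+b_0}\Big\}. \tag{4}$$
On a linear loss and apart from ties, $\psi_{\rm cvx}$ gives a Top-$s$ step when the remaining entries have little total energy, and a full gradient step otherwise. The elastic net discards small entries however many there are.

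**Convergence Analysis.** One result covers both penalties. The losses need not be convex.

**Theorem 3.5.** *Let $\lambda\ge2\beta$, $\kappa=\beta/\lambda$ and $a_0,b_0\ge0$. Suppose a penalty satisfies*
$$\psi(x)\ge\frac\lambda2\|x\|^2,\qquad \psi^*(y)\ge\frac{\|y\|^2-a_0}{2\lambda(1+b_0)}\qquad\text{for all }x,y. \tag{5}$$
*Then every run of (1) satisfies*
$$\frac1T\sum_{t=0}^{T-1}\|\nabla\mathcal R(\theta^t)\|^2\le\frac{2(1+b_0)(\lambda+\beta)\big(\mathcal R(\theta^0)-\inf\mathcal R\big)}{T}+a'+b'\zeta^2,$$
*where $a'=(1+\kappa)^2a_0$ and $b'=\frac{1+\kappa}{1-\kappa}(1+b_0)-1$.*

The floor tends to $(a_0,b_0)$ as $\lambda/\beta$ grows. The price is a proportionally larger constant in the $O(1/T)$ term.

### 3.4 Beyond Penalties

An *odd stateless rule* is any deterministic map from a loss and the current model to an update, common to all clients and rounds, with $\Delta(-g)=-\Delta(g)$ on the quadratics above. The server averages as in (1). An example is local gradient descent followed by any odd deterministic compressor.

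Such a rule could encode a whole gradient in one real entry, so counting bits gives no bound. The obstruction is that the server averages the messages.

**Theorem 3.6.** *Suppose an odd stateless rule has floor $(a,b)$, with arbitrary real client weights allowed. Let $1\le s<d$, $q=1-s/d$ and $\bar q=s/d$. Let $g$ be uniform on the sphere of radius $G$, and assume $v<q$. Then, in outer probability,*
$$\Pr\big[\|\Delta(g)\|_0\le s\big]\le2\left[\Big(\frac v{q^3}\Big)^{q}\Big(\frac{1-v}{\bar q^{\,3}}\Big)^{\bar q}\right]^{d/2}. \tag{6}$$

Fix $q$ and $v$, and suppose this probability stays bounded away from zero as $d\to\infty$. With $V$ the Gaussian curve, (6) gives
$$v\ge e^{-3}V(q),\qquad\text{and}\qquad 1-v\le(1+o(1))\big(1-V(q)\big)\ \text{ as }q\to1. \tag{7}$$
Theorem 3.3(ii) also holds on the sphere (Appendix A.5). Hence convex penalties are optimal among these rules up to a constant factor in $v$. For very sparse updates they are optimal to leading order in $1-v$.

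## 4 Evaluation of the Trade-off

For Gaussian entries, $V(q)=q-\sqrt{2/\pi}\,z_qe^{-z_q^2/2}$. Table 2 evaluates this formula. We ran no training experiments. For scale, the counts that Kim et al. (2022) report for their Algorithm 1 on image datasets correspond to zero fractions between about $0.24$ and $0.68$.

| Zero fraction $q$ | 0.25 | 0.5 | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| Elastic net: lower bound on $a/G^2$ | 0.102 | 0.455 | 1.64 | 2.71 | 6.63 |
| Best penalty: $a/G^2$ as $b\to0$ | 0.0083 | 0.071 | 0.350 | 0.561 | 0.916 |
| Best penalty: $b$ when $a=0$ | 0.0084 | 0.077 | 0.539 | 1.28 | 10.8 |

*Table 2: Error floors for Gaussian gradients. The last two rows are infima in the limit $d\to\infty$.*

## 5 Conclusion

A fixed even penalty in the stateless method cannot give both sparse updates and a zero error floor. We found the exact trade-off for a budget on every update and, in high dimension, for an average budget under IID symmetric unimodal gradients. The elastic net falls short of the latter curve, and the convex penalty (4) approaches it. We have not determined the trade-off for penalties that are not even, nor the exact curve for general odd rules.

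## A Proofs

### A.1 Definition and a Cancellation Lemma

The *potential* of a penalty is
$$\Phi(g)=\max_x\Big\{-\langle g,x\rangle-\tfrac\beta2\|x\|^2-\psi(x)\Big\}.$$
The maximum is attained by semicontinuity and coercivity. The function $\Phi$ is even and convex, and $0\le\Phi(g)\le\|g\|^2/(2\beta)$. Being finite and convex, it is differentiable almost everywhere.

Every update $x$ of $L_g$ satisfies $-x\in\partial\Phi(g)$. At a point of differentiability the update is therefore unique, and $\Delta(g)=-\nabla\Phi(g)$.

**Lemma A.1.** *Let $\Phi$ be differentiable at $g$ and $g'$. Suppose $g'$ agrees with $g$ on the support of $\nabla\Phi(g)$, and $\Phi(g')\le\Phi(g)$. Then $\nabla\Phi(g')=\nabla\Phi(g)$, and $(g,-g')$ is a stalled pair.*

*Proof.* Put $\xi=\nabla\Phi(g)$, so that $\langle\xi,g'-g\rangle=0$. For every $y$,
$$\Phi(y)\ge\Phi(g)+\langle\xi,y-g\rangle\ge\Phi(g')+\langle\xi,y-g'\rangle .$$
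Hence $\xi\in\partial\Phi(g')=\{\nabla\Phi(g')\}$. Since $\Phi$ is even, $\nabla\Phi(-g')=-\xi$. ∎

### A.2 Proof of Theorem 3.1

*(i)* We maximize over choices of signs, as in Bang's (1951) solution of the plank problem.

Choose $t_1,\dots,t_d>0$ with $(1-\eta)G^2/d<t_i^2<G^2/d$. For almost every such choice, $\Phi$ is differentiable with an $s$-sparse gradient at all $2^d$ points $(\pm t_1,\dots,\pm t_d)$. Fix one such choice, and let $g$ maximize $\Phi$ among these points.

Let $S$ be the support of $\nabla\Phi(g)$, and obtain $g'$ from $g$ by reversing all signs outside $S$. By Lemma A.1, $(g,-g')$ is stalled. By (2),
$$\|\bar g\|^2=\sum_{i\notin S}t_i^2,\qquad\zeta^2=\sum_{i\in S}t_i^2 .$$
Both bounds follow from $|S|\le s$. A floor must then satisfy $(1-\eta)(1-s/d)\le a/G^2+bs/d$. Let $G\to\infty$ and $\eta\to0$.

*(ii)* We have
$$\psi_{\rm hard}^*(y)=\frac{\|y\|_{[s]}^2}{2\lambda}\ge\frac sd\cdot\frac{\|y\|^2}{2\lambda}.$$
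So (5) holds with $a_0=0$ and $b_0=d/s-1$. Apply Theorem 3.5, proved in A.4, with $\lambda$ so large that $b'\le b$. ∎

### A.3 Proof of Theorem 3.2

We move a gradient as far as possible while preserving both its law and its update. The move is made one coordinate at a time, in the manner of Knothe's (1957) rearrangement.

**Lemma A.2.** *For each $i$ there is a Borel map $R_i$ that changes only coordinate $i$ and preserves $\nu$. For $g\sim\nu$, it satisfies $\nabla\Phi(R_ig)=\nabla\Phi(g)$ almost surely, and*
$$\tfrac14\mathbb E\|g-R_ig\|^2+z^2\Pr[\partial_i\Phi(g)\ne0]\ge\mathbb E\min\{g(i)^2,z^2\}\qquad\text{for all }z\ge0. \tag{8}$$

*Proof.* Condition on the other coordinates $g_{-i}$. The conditional law $\mu$ of $g(i)$ has an even density that is nonincreasing on $[0,\infty)$.

Let $I$ be the set of minimizers of the convex function $x\mapsto\Phi(x,g_{-i})$. It is a closed interval, possibly empty or unbounded. At a point of differentiability, $\partial_i\Phi(g)=0$ exactly when $g(i)\in I$. Put
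$$\alpha=\mu(I),\qquad F(x)=\mu\big(I\cap(-\infty,x]\big).$$
The function $F$ is continuous. If $0<F(x)<\alpha$, define
$$r(x)=\min\{y:F(y)=\alpha-F(x)\}.$$
In this case both $x$ and $r(x)$ lie in $I$. Otherwise put $r(x)=x$. The map $R_i$ replaces $g(i)$ by $r(g(i))$.

*Measurability.* The set $\{g:g(i)\in I\}$ is closed, so $F$ and $\alpha$ are jointly Borel by Fubini's theorem. Where $0<F(x)<\alpha$, we have $r(x)\le y$ if and only if $F(y)\ge\alpha-F(x)$. Hence $R_i$ is Borel.

*Invariance.* The map $F$ sends $\mu|_I$ to Lebesgue measure on $(0,\alpha)$. The reflection $t\mapsto\alpha-t$ preserves that measure, and the generalized inverse of $F$ sends it back to $\mu|_I$. So $r$ preserves $\mu$, and $R_i$ preserves $\nu$.

It follows that $\Phi$ is almost surely differentiable at both $g$ and $R_ig$. If these points differ, then $\partial_i\Phi(g)=0$ and $\Phi(R_ig)=\Phi(g)$. Lemma A.1 shows that the gradients agree.

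*Displacement.* Let $c(t)=\inf\{c\ge0:\mu([-c,c])\ge t\}$ be the quantile function of $|x|$ under $\mu$. For $\mu$-almost every $x\in I$, the segment between $x$ and $r(x)$ has mass $|\alpha-2F(x)|$. Among intervals of a given length, the centered one has the largest mass. Therefore
$$\tfrac12|x-r(x)|\ge c\big(|\alpha-2F(x)|\big).$$
Integrating gives
$$\tfrac14\int(x-r(x))^2\,d\mu\ge\int_0^\alpha c(|\alpha-2t|)^2\,dt=\int_0^\alpha c(t)^2\,dt .$$
The conditional probability that $\partial_i\Phi(g)\neq0$ is $1-\alpha$, and
$$\int_0^\alpha c(t)^2\,dt+z^2(1-\alpha)\ge\int_0^1\min\{c(t)^2,z^2\}\,dt=\int\min\{x^2,z^2\}\,d\mu .$$
Averaging over $g_{-i}$ proves (8). ∎

To prove the theorem, draw $X^0\sim\nu$ and set $X^i=R_iX^{i-1}$ for $i=1,\dots,d$. Every $X^i$ has law $\nu$, so $\nabla\Phi(X^d)=\nabla\Phi(X^0)$ almost surely.

Put $g_1=X^0$ and $g_2=-X^d$. Both have law $\nu$, and they almost surely form a stalled pair because $\Phi$ is even. Coordinate $i$ changes only at step $i$, so
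$$\|\bar g\|^2=\tfrac14\|X^0-X^d\|^2=\tfrac14\sum_{i=1}^d\|X^{i-1}-R_iX^{i-1}\|^2 .$$
Take expectations and sum (8) over $i$ to obtain (3). ∎

### A.4 Proof of Theorem 3.5

Fix a client with loss $L$ and a model $\theta$. Put $g=\nabla L(\theta)$ and $J(x)=L(\theta+x)-L(\theta)+\psi(x)$. Smoothness and the first condition in (5) give
$$\langle g,x\rangle+\frac{\lambda-\beta}2\|x\|^2\le J(x)\le\langle g,x\rangle+(1+\kappa)\psi(x). \tag{9}$$
In particular, $J$ has a minimizer $\Delta$. The upper bound in (9) and the second condition in (5) give
$$J(\Delta)\le-(1+\kappa)\,\psi^*\Big(\frac{-g}{1+\kappa}\Big)\le-\frac{\|g\|^2-a'}{2(\lambda+\beta)(1+b_0)} .$$

Let $\tau=1/(\lambda-\beta)$ and $\gamma=\frac{\lambda-\beta}{(\lambda+\beta)(1+b_0)}=\frac1{1+b'}$. The lower bound in (9) yields
$$\|g+\Delta/\tau\|^2\le\|g\|^2+2J(\Delta)/\tau\le(1-\gamma)\|g\|^2+\gamma a' .$$
Average over the clients, and write $\bar\Delta=\sum_kp_k\Delta_k$. By Jensen's inequality,
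$$\|\nabla\mathcal R(\theta)+\bar\Delta/\tau\|^2\le(1-\gamma)\big(\|\nabla\mathcal R(\theta)\|^2+\zeta^2\big)+\gamma a' .$$
Since $\beta\le1/\tau$,
$$\begin{aligned}\mathcal R(\theta+\bar\Delta)-\mathcal R(\theta)&\le\frac\tau2\Big(\|\nabla\mathcal R(\theta)+\bar\Delta/\tau\|^2-\|\nabla\mathcal R(\theta)\|^2\Big)\\&\le-\frac{\tau\gamma}2\Big(\|\nabla\mathcal R(\theta)\|^2-a'-b'\zeta^2\Big).\end{aligned}$$
Sum over the rounds and use $1/(\tau\gamma)=(1+b_0)(\lambda+\beta)$. ∎

### A.5 Proof of Theorem 3.3

*(i)* For $q<1$, apply (3) with $z=z_qG/\sqrt d$. This gives
$$\mathbb E\|\bar g\|^2\ge G^2\big(\mathbb E\min\{Z^2,z_q^2\}-(1-q)z_q^2\big)=V(q)G^2 .$$
For $q=1$, letting $z\to\infty$ gives the same bound.

Every stalled pair satisfies $\|\bar g\|^2\le a+b\zeta^2$. By (2), $\mathbb E\|\bar g\|^2+\mathbb E\zeta^2=G^2$. Hence $(1+b)V(q)G^2\le a+bG^2$, which is the claim.

*(ii)* It suffices to obtain $qd$ zeros with probability tending to one. The statement about the expected fraction then follows by using a slightly larger $q$, since $V$ is continuous.

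*Parameters.* The hypothesis says that $(1-V(q))G^2>(G^2-a)/(1+b)$. Choose $\eta>0$ so small that $q+5\eta<1$ and, with $a_0=(1-\eta)a$ and $b_0=(1-\eta)b$,
$$\big(1-V(q+5\eta)\big)G^2>\frac{G^2-a_0}{1+b_0}. \tag{10}$$
Use $\psi=\psi_{\rm cvx}$ with $s=\lceil(1-q-4\eta)d\rceil$. Below, $\kappa=\beta/\lambda\le1/2$ is a sufficiently small constant that does not depend on $d$.

*Floor.* The function $H$ in (4) is finite, even and convex, with $0\le H(y)\le\|y\|^2/(2\lambda)$. Hence $\psi=H^*$ is a convex penalty with $\psi(x)\ge\frac\lambda2\|x\|^2$ and $\psi^*=H$. So (5) holds, and Theorem 3.5 gives the floor $(a,b)$ for small $\kappa$.

*Optimality condition.* Let $L$ be any $\beta$-smooth loss with $\nabla L(\theta)=g$, and let $\Delta$ be its update. Then $y=-\nabla L(\theta+\Delta)$ lies in $\partial\psi(\Delta)$, so $\Delta\in\partial H(y)$. From $J(\Delta)\le0$ and (9) we get $\|\Delta\|\le2\|g\|/(\lambda-\beta)$. Thus
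$$\|y+g\|\le\beta\|\Delta\|\le4\kappa\|g\|. \tag{11}$$

*Typical gradients.* Put $z'=z_{q+\eta}$, $z''=z_{q+2\eta}$ and $h=(z''-z')/2>0$. By the law of large numbers, the following hold with probability tending to one:

1. At least $(q+\eta/2)d$ of the $|Z_i|$ are at most $z'$.
2. At least $(1-q-3\eta)d$ of them are at least $z''$.
3. At most $s$ of them exceed $z_{q+5\eta}$, and $\|g\|_{[s]}^2\ge(1-V(q+5\eta)-o(1))G^2$.
4. $\|g\|^2=(1+o(1))G^2$.

*Counting zeros.* Both $\|\cdot\|$ and $\|\cdot\|_{[s]}$ are 1-Lipschitz. By (10), (11) and items 3 and 4, the first term of the maximum in (4) is strictly larger than the second at $y$, for small $\kappa$ and large $d$.

Suppose $|y(i)|$ is strictly below the $s$-th largest magnitude in $y$. Then small changes of $y(i)$ leave $H$ unchanged. Since $\Delta\in\partial H(y)$, this forces $\Delta(i)=0$.

By (11) and item 4, at most $32\kappa^2d/h^2$ indices have $|y(i)+g(i)|\ge hG/\sqrt d$. For small $\kappa$ this is at most $\eta d/2$. Compare the entries of $y$ with the level $(z'+h)G/\sqrt d$. By item 1, at least $qd$ of them are strictly below it in magnitude. By item 2, at least $(1-q-7\eta/2)d\ge s$ of them are strictly above it, for large $d$. Hence $\Delta$ has at least $qd$ zeros. ∎

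Only items 1–4 were used about $g$. They also hold for a Gaussian vector rescaled to norm $G$. So (ii) holds for the uniform law on the sphere, with the Gaussian $V$.

### A.6 Proof of Proposition 3.4

Here $\Phi(g)=\sum_i\phi(g(i))$ with $\phi$ even and convex. The minimizers of $\phi$ form an interval $[-c,c]$, and $q=\Pr[|g(1)|\le c]$. So $c\ge z_qG/\sqrt d$.

For $0<c'<c$, the client with $g=(c',\dots,c')$ has the unique update $0$. On its own it forms a problem with $\zeta=0$ on which the server never moves. Letting $c'\uparrow c$ gives $a\ge c^2d\ge z_q^2G^2$.

The distribution function of $|Z|$ is concave, so $t\mapsto z_t$ is convex, with $z_0=0$. Hence $z_t\le tz_q/q$ for $t\le q$, and $V(q)\le qz_q^2/3$. ∎

For the elastic net, $c=\lambda_1$. With the convention $\operatorname{sign}(0)=0$, the same client also stalls the FedDyn variant of Kim et al. (2022), because all its correction terms stay zero.

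### A.7 Proof of Theorem 3.6

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ and $\sigma$ its uniform probability measure. Let $P$ be the projection onto the first $d-s$ coordinates. We use two published results.

- **Waist theorem** (Gromov, 2003; Memarian, 2011, Theorem 1). Every continuous $f:\mathbb S\to\mathbb R^s$ with $s\le d-1$ has a fiber $Y$ with the following property. For every $\rho>0$, the geodesic $\rho$-neighborhood of $Y$ has measure at least that of the $\rho$-neighborhood of a great sphere of codimension $s$.
- **Projection bound** (Dasgupta & Gupta, 2003, Lemma 2.2). For $0<\delta^2<q$,
$$\sigma\{x:\|Px\|\le\delta\}\le\Big[(\delta^2/q)^q\big((1-\delta^2)/\bar q\big)^{\bar q}\Big]^{d/2}. \tag{12}$$

Vershynin (2006) used the waist theorem in a related way to study sections of convex bodies.

Write $C(x)=\Delta(Gx)$ for $x\in\mathbb S$. Although $C$ may be discontinuous, a small floor yields a continuous map to which the waist theorem applies.

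**Lemma A.3.** *For every $\delta>\sqrt v$ there is a continuous $w:\mathbb S\to\mathbb R^d$ with*
$$\sup_{u,x\in\mathbb S}\big|\langle u,x\rangle-\langle w(u),C(x)\rangle\big|<\delta .$$

*Proof.* Suppose $\sum_kp_kC(x_k)=0$ for some weights $p_k$. The clients $L_{Gx_k}$ then stall the server, with $\zeta^2=G^2-\|\nabla\mathcal R(0)\|^2$. The floor gives $\|\sum_kp_kx_k\|^2\le v$. Since $C$ is odd, signs can be absorbed into the points. So for all real $c_k$,
$$\sum_kc_kC(x_k)=0\quad\Longrightarrow\quad\Big\|\sum_kc_kx_k\Big\|\le\sqrt v\sum_k|c_k| . \tag{13}$$

Consider the finitely supported functions $c:\mathbb S\to\mathbb R$ with the $\ell_1$ norm. Fix $u\in\mathbb S$, and put
$$A(c)=\sum_xc(x)C(x),\qquad\ell(c)=\sum_xc(x)\langle u,x\rangle .$$
By (13), the restriction of $\ell$ to $\ker A$ has norm at most $\sqrt v$. By the Hahn–Banach theorem it has an extension $\ell'$ to the whole space with the same bound.

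The difference $\ell-\ell'$ vanishes on $\ker A$, so it equals $\langle w_u,A(\cdot)\rangle$ for some $w_u\in\mathbb R^d$. Evaluating at point masses gives $|\langle u,x\rangle-\langle w_u,C(x)\rangle|\le\sqrt v$ for all $x$.

Finally, take $0<\eta<\delta-\sqrt v$ and a finite continuous partition of unity $\{\chi_j\}$ on $\mathbb S$, with $\chi_j$ supported within distance $\eta$ of a point $u_j$. The map $w(u)=\sum_j\chi_j(u)w_{u_j}$ has error at most $\sqrt v+\eta$. ∎

Fix $\delta$ with $v<\delta^2<q$, and fix a set $S$ of $s$ coordinates. Apply the waist theorem to the coordinates of $w$ in $S$, and let $Y$ be the resulting fiber.

Suppose $C(x)$ is supported in $S$. Then $\langle w(u),C(x)\rangle$ takes a single value as $u$ ranges over $Y$. If that value is at most $0$, Lemma A.3 gives $\sup_{u\in Y}\langle u,x\rangle<\delta$. Otherwise it gives $\sup_{u\in Y}\langle u,-x\rangle<\delta$. So $x$ or $-x$ lies outside the $\arccos\delta$-neighborhood of $Y$.

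The distance from $x$ to the great sphere in the range of $P$ is $\arccos\|Px\|$. By the waist theorem, the points $x$ with $C(x)$ supported in $S$ therefore lie in a set of measure at most $2\sigma\{\|Px\|\le\delta\}$.

There are $\binom ds\le(q^{q}\bar q^{\,\bar q})^{-d}$ choices of $S$. Sum over them, apply (12), and let $\delta^2\downarrow v$. This proves (6). ∎

*Proof of (7).* Let $B(v)$ be the expression in square brackets in (6). It is increasing on $(0,q)$, and the probability tends to zero whenever $v<q$ and $B(v)<1$.

Since $\bar q^{-\bar q}\le e^q$, we have $B(v)\le(e^3v/q^3)^q$. This forces $v\ge e^{-3}q^3$. Convexity of $z_t$ gives
$$V(q)=q\int_0^1z_{qt}^2\,dt\le q^3\int_0^1z_t^2\,dt=q^3,$$
which proves the first claim.

For the second, put $\Lambda=\ln(1/\bar q)$ and fix $c>2$. As $q\to1$, the point $1-c\bar q\Lambda$ lies in $(0,q)$, and
$$\ln B(1-c\bar q\Lambda)=(2-c+o(1))\,\bar q\Lambda<0 .$$
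Hence $1-v\le(2+o(1))\bar q\Lambda$. The Gaussian tail estimate $\bar q\sim\sqrt{2/\pi}\,e^{-z_q^2/2}/z_q$ gives $1-V(q)\sim\bar qz_q^2\sim2\bar q\Lambda$. ∎

### A.8 Discussion on the Lower Bounds

**The bad fixed point can be the only one.** Suppose that $0$ is an update of $L_g$ only for $g=0$. Then $\Phi(g)>0=\Phi(0)$ for all $g\ne0$. Add to one of our stalled pairs a third client with $g_3=0$ and arbitrarily small weight. This changes $\nabla\mathcal R(0)$ and $\zeta$ arbitrarily little, and $0$ remains a fixed point.

Every fixed point of (1) minimizes the convex function $\theta\mapsto\sum_kp_k\Phi(g_k+\beta\theta)$. The sum of its first two terms is minimized at $0$, and its third term is minimized only there. So $0$ is the unique fixed point.

**Changing the penalty between rounds.** Let $\psi_1,\dots,\psi_T$ be a fixed schedule with potentials $\Phi_t$. The constructions in A.2 and A.3 use only that $\Phi$ is finite, even and convex, so they apply to $\Phi=\sum_t\Phi_t$. They produce points of differentiability with $\nabla\Phi(g)=\nabla\Phi(g')$.

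Each $\Phi_t$ is then differentiable at both points. The numbers $\Phi_t(g')-\Phi_t(g)-\langle\nabla\Phi_t(g),g'-g\rangle$ are nonnegative and sum to zero. So each vanishes, which gives $\nabla\Phi_t(g)=\nabla\Phi_t(g')$. The server therefore stays at $0$ for all $T$ rounds.

The bounds on stalled pairs in Theorems 3.1(i) and 3.2 thus remain valid for $T$ rounds, provided an entry is counted as nonzero when it is nonzero in at least one of them.
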